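# Exact asymptotic error of an iterative construction of subsolutions for discrete-time optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The full cone construction of Fischer (2011) generates increasing lower bounds on the minimal costs of a finite horizon control problem whose Bellman operators preserve Lipschitz continuity. Almost sure convergence of these bounds is shown without assuming tightness or bounded costs. For state spaces in $\mathbb R^d$, $d\ge2$, the error after $n$ iterations, multiplied by $n^{1/d}$, is shown to converge almost surely to a constant given by an explicit backward recursion. This second result requires dominated transition laws that are continuous in the action for total variation, bounded moments of some order above $d/(d-1)$, and almost everywhere unique optimal actions. Under the same conditions, the average excess cost of the generated policies is $o(n^{-1/d})$.

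**2020 AMS subject classifications:** 60D05, 60F15, 90C39, 90C40, 93E20.

**Key words and phrases:** stochastic optimal control, dynamic programming, discrete-time subsolution, exact rate of convergence, random quantization.

## 1 Introduction

In this article we determine the leading term of the error of a scheme, due to Fischer (2011), that approximates the value of a stochastic control problem from below.

Each iteration of the scheme simulates one trajectory under the policy that is greedy for the current subsolution. It then raises the subsolution by a cone at every visited state. The main result of Fischer (2011, Theorem 2) is almost sure convergence at the initial state. Besides semicontinuity and Lipschitz conditions, it assumes that all policies have finite costs, that the controlled states are tight, and that the cost coefficients are bounded. It gives no rate.

We improve that theorem in two ways. Theorem 1 removes the three assumptions just named. Theorem 2, our main result, states that
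$$V_0(x_0)-w^n_0(x_0)=\big(C+o(1)\big)\,n^{-1/d}\qquad\text{almost surely},$$
where $V$ is the value function, $w^n$ the $n$-th subsolution, and $C$ an explicit deterministic constant. Here the states lie in $\mathbb R^d$, $d\ge2$, and we assume regular transition laws, a moment bound, and almost everywhere unique optimal actions. Neither convexity nor smoothness of $V$ is required. The assumptions hold for Gaussian Euler discretizations of non-degenerate controlled diffusions with Lipschitz data and finite-dimensional actions, after almost any linear perturbation of the control costs.

The scheme is related to stochastic dual dynamic programming (Pereira and Pinto, 1991) and real-time dynamic programming (Barto et al., 1995). Conical cuts are also used by Ahmed et al. (2022), and Bet and Fischer (2022) prove convergence of a version for convex problems.

Worst-case complexity bounds for such methods on compact state spaces are due to Lan (2022), Zhang and Sun (2022), and Forcier and Leclère (2023). With horizon $N$ and Lipschitz constants and diameters uniformly bounded, deterministic choice of the trajectories reaches accuracy $\varepsilon$ in $O(N^{d+1}\varepsilon^{-d})$ iterations. For randomly sampled trajectories and Lipschitz cuts, the best bound we know is that of Leclère (2026): the expected number of iterations with gap above $\varepsilon$ is $O(N^{d+2}\varepsilon^{-d-1})$. These bounds are non-asymptotic, concern models in which the noise is observed before the decision, and need no regular noise. Under our additional assumptions, Theorem 2 gives the exact answer for each individual problem with $C>0$. The number of iterations needed for an $\varepsilon$-accurate lower bound is almost surely asymptotic to $(C/\varepsilon)^d$.

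For one uncontrolled step and constant terminal costs, $C$ is the constant of random quantization; see Zador (1982), Graf and Luschgy (2000, Sect. 9), and Cohort (2004). With several controlled steps, the centers of the cones are chosen adaptively, and every cone retains the error present when it was built. These inherited errors have the same order as the quantization error, which makes the recursion for $C$ nonlinear. Locally one obtains a coverage model of the type introduced by Johnson and Mehl (1939). We know of no earlier limit theorem of this kind for a trajectory-following method.

Section 2 specifies the control problems, and Section 3 the scheme. Convergence is proved in Section 4 and the exact rate in Section 5. Section 6 discusses the constant and the hypotheses. Appendices A and B contain a moment estimate and a coverage lemma, and Appendix C treats diffusion models.

## 2 The class of control problems

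The state space $(\mathcal X,\rho)$ and the disturbance space $\mathcal Y$ are Borel subsets of complete separable metric spaces. The action space $\Gamma$ is a metric space. Fix a horizon $N$, an initial state $x_0$, and a noise distribution $\mu$ on $\mathcal Y$. A *policy* $u$ is a sequence of Borel maps $u_j:\mathcal X\to\Gamma$. Its states and costs are
$$X^u_0=x_0,\quad X^u_{j+1}=\Psi\big(j,X^u_j,u_j(X^u_j),\xi_{j+1}\big),\quad J(u)=\mathbf E\Big[\sum_{j<N}f_j\big(X^u_j,u_j(X^u_j)\big)+F(X^u_N)\Big],$$
where the $\xi_j$ are independent with law $\mu$.

Let $P_j(x,\gamma)$ be the law of $\Psi(j,x,\gamma,\xi_1)$, and $P_j\varphi(x,\gamma)$ the integral of $\varphi$ against it. The Bellman operators are
$$\mathcal L_j\varphi(x)\doteq\inf_{\gamma\in\Gamma}\{f_j(x,\gamma)+P_j\varphi(x,\gamma)\}.$$
The following assumptions are in force throughout. Their labels are those of Fischer (2011).

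- **(A1)** $\Psi$ is Borel measurable, and continuous in $(\gamma,y)$ for fixed $(j,x)$.
- **(A2)** $\Gamma$ is compact.
- **(A3)** $f_j$ and $F$ are real-valued, nonnegative and lower semicontinuous.
- **(A5)** For some $c_0,c_1>0$, each $\mathcal L_j$ maps nonnegative $L$-Lipschitz functions to $(c_0+(1+c_1)L)$-Lipschitz functions, for every $L$.

As in that paper, $F$ is also assumed to be Lipschitz, with a constant $L_N>0$. Set $L_j\doteq c_0+(1+c_1)L_{j+1}$. We do not assume its conditions (A4), (A6) and (A7), which are finite costs, tightness and bounded cost coefficients.

For continuous $\varphi\ge0$, the function $f_j+P_j\varphi$ is Borel, and lower semicontinuous in $\gamma$ by Fatou's lemma. Hence it has a Borel minimizer (Hernández-Lerma and Lasserre, 1996, Appendix D). Define $V_N\doteq F$ and $V_j\doteq\mathcal L_jV_{j+1}$, so that $V_j$ is $L_j$-Lipschitz. Put
$$\Delta_j(x,\gamma)\doteq f_j(x,\gamma)+P_jV_{j+1}(x,\gamma)-V_j(x)\ge0,$$
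and fix a policy $u^*$ with $\Delta_j(x,u^*_j(x))=0$ for all $j,x$. Backward induction gives $V_0(x_0)=J(u^*)=\min_uJ(u)$. We write $P^*_j(x)\doteq P_j(x,u_j^*(x))$, and $\nu_j$ for the law of $X_j^{u^*}$.

**Lemma 1.** *Let $\varphi_m$, $m\in\mathbb N$, be bounded nonnegative Lipschitz functions.*

*(i) If $\varphi_m\uparrow\varphi$ pointwise, then $\mathcal L_j\varphi_m\uparrow\mathcal L_j\varphi$ pointwise.*

*(ii) If $\varphi_m\downarrow0$ pointwise, then $\sup_u\mathbf E\,\varphi_m(X_j^u)\to0$ for every $j$.*

*Proof.* (i) Let $c=\lim_m\mathcal L_j\varphi_m(x)$. The sets $\{\gamma:f_j(x,\gamma)+P_j\varphi_m(x,\gamma)\le c\}$ are nonempty, compact and decreasing. Monotone convergence at a common point gives $\mathcal L_j\varphi(x)\le c$. The reverse inequality is clear.

(ii) For Lipschitz $\varphi$ with values in $[0,K]$, set
$$S_j\varphi\doteq\sup_\gamma P_j\varphi(\cdot,\gamma)=K-\lim_{t\to\infty}t^{-1}\mathcal L_j\big(t(K-\varphi)\big).$$
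The equality holds because the limit is an infimum over $t$, which commutes with the infimum over $\gamma$. By (A5), $S_j\varphi$ is again Lipschitz with values in $[0,K]$. Each $P_j\varphi_m(x,\cdot)$ is continuous, so Dini's theorem gives $S_j\varphi_m\downarrow0$ pointwise. Iterating, $\sup_u\mathbf E\varphi_m(X_j^u)\le S_0\cdots S_{j-1}\varphi_m(x_0)\to0$. □

## 3 The scheme and its error

We use the convention $\mathcal L_Nw_{N+1}\doteq F$. A *subsolution* is a family $(w_j)_{0\le j\le N}$ with $w_j\le\mathcal L_jw_{j+1}$ for all $j$. Start from a deterministic subsolution $w^0\ge0$ with $w^0_j$ being $L_j$-Lipschitz, for instance $w^0=0$. Let $(\xi^n_j)$ be independent with law $\mu$. Iteration $n\ge0$ of the *full cone construction* has two parts.

a) Let $u^n_j(x)$ minimize $f_j(x,\cdot)+P_jw^n_{j+1}(x,\cdot)$, with ties resolved by a fixed measurable rule. Simulate $X^n_0=x_0$ and $X^n_{j+1}=\Psi(j,X^n_j,u^n_j(X^n_j),\xi^n_{j+1})$.

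b) For $j=N,\dots,0$, set
$$w_j^{n+1}(x)\doteq\max\big\{w^n_j(x),\ \mathcal L_jw^{n+1}_{j+1}(X^n_j)-L_j\,\rho(x,X^n_j)\big\}.$$

By (A5), the new cone lies below $\mathcal L_jw^{n+1}_{j+1}$. Thus the $w^n$ are increasing subsolutions, $w^n_j$ is $L_j$-Lipschitz, and $w^n\le V$ (Fischer, 2011, Proposition 1).

Let $\mathcal F^n_j$ be generated by the noise of the iterations before $n$ together with $\xi^n_1,\dots,\xi^n_j$. Write $P^n_j(x)\doteq P_j(x,u^n_j(x))$, and define the errors
$$e^n_j\doteq V_j-w^n_j,\qquad g^n_j\doteq V_j-\mathcal L_jw^n_{j+1}.$$
Both are non-increasing in $n$. Moreover $0\le g^n_j\le e^n_j$ and $g^n_N=0$.

**Lemma 2.** *For $n\ge1$ we have $e^n_j=e^0_j\wedge\hat e^n_j$, where*
$$\hat e^n_j(x)\doteq\min_{0\le k<n}\big\{g^{k+1}_j(X^k_j)+V_j(x)-V_j(X^k_j)+L_j\rho(x,X^k_j)\big\}.\tag{1}$$
*In particular, $e^n_0(x_0)=g^n_0(x_0)$. For $j<N$ and $n\ge0$,*
$$P^*_je^n_{j+1}\le g^n_j,\qquad g^n_j+\Delta_j(\cdot,u^n_j(\cdot))=P^n_je^n_{j+1}.\tag{2}$$

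*Proof.* Formula (1) restates part b). Taking $k=n-1$ gives $e_0^n(x_0)\le g_0^n(x_0)$, hence equality. For (2), evaluate $f_j+P_jw^n_{j+1}$ at $u^*_j$, where it is at least $\mathcal L_jw^n_{j+1}$, and at $u^n_j$, where the two agree. □

## 4 Convergence for general systems

The proof below charges Bellman residuals to increments of the subsolution at finitely many points. This device appears in Efroni et al. (2019), Domingues et al. (2021) and Leclère (2026). Lemma 1 lets us use it without compactness or boundedness.

**Theorem 1.** *Grant (A1)–(A3) and (A5), and let $F$ be Lipschitz. Then $w^n_0(x_0)\uparrow V_0(x_0)$ almost surely.*

*Proof.* For $K\in\mathbb N$, put $V^K_N\doteq K\wedge F$ and $V^K_j\doteq K\wedge\mathcal L_jV^K_{j+1}$. By Lemma 1(i), $V^K_j\uparrow V_j$ as $K\to\infty$. Fix $K$ and set
$$t^n_j\doteq(V^K_j-w^n_j)_+,\qquad r^n_j\doteq\mathcal L_jw^n_{j+1}-w^n_j\ge0.$$
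Use the action $u^n_j$ to bound $\mathcal L_jV^K_{j+1}$. Since $t_j^n\le K$, this gives $t^n_j\le K\wedge r^n_j+P^n_jt^n_{j+1}$. Also $t^n_N\le K\wedge r^n_N$. Therefore
$$\mathbf E\,t^n_0(x_0)\le\sum_{j=0}^N\mathbf E\big[K\wedge r^n_j(X^n_j)\big].\tag{3}$$

Let $(z_i)$ be dense in $\mathcal X$, and let $\varphi_m\doteq K\wedge2L_0\min_{i\le m}\rho(\cdot,z_i)$, so that $\varphi_m\downarrow0$. Part b) implies $r^n_j(X^n_j)\le(w_j^{n+1}-w_j^n)(X^n_j)$, and $w_j^{n+1}-w_j^n$ is $2L_0$-Lipschitz. Hence
$$K\wedge r^n_j(X^n_j)\le\sum_{i\le m}(w^{n+1}_j-w^n_j)(z_i)+\varphi_m(X^n_j).$$
Summed over $n$, the first term on the right is at most $\sum_{i\le m}V_j(z_i)$. Its expectation therefore tends to zero. The second term has expectation at most $\sup_u\mathbf E\varphi_m(X_j^u)$, by conditioning on $\mathcal F_0^n$.

Let $n\to\infty$ in (3), and then $m\to\infty$. Lemma 1(ii) gives $\mathbf E\,t^n_0(x_0)\to0$. Thus $\lim_nw^n_0(x_0)\ge V^K_0(x_0)$ almost surely for every $K$, and the assertion follows. □

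## 5 Exact rate for systems with regular noise

Now let $\mathcal X$ be a Borel subset of $\mathbb R^d$, $d\ge2$, with the Euclidean metric, and put $\alpha\doteq1/d$. For probability measures, $\|\nu-\nu'\|\doteq\sup_B|\nu(B)-\nu'(B)|$. We add three assumptions.

- **(B1)** All $P_j(x,\gamma)$ are absolutely continuous with respect to one $\sigma$-finite measure $\mathfrak m$, and $\gamma\mapsto P_j(x,\gamma)$ is continuous for $\|\cdot\|$.
- **(B2)** $\sup_u\max_j\mathbf E|X^u_j|^s<\infty$ for some $s>d/(d-1)$.
- **(B3)** For $j<N$ and $\nu_j$-almost every $x$, the only zero of $\Delta_j(x,\cdot)$ is $u^*_j(x)$.

The measure $\mathfrak m$ need not be Lebesgue measure. For example, the state may have positive mass on the boundary of $\mathcal X$.

We now define the constant. Let $\omega_d$ be the volume of the unit ball. For $|a|<L$, completing the square shows that $\{z:L|z|-a\cdot z\le1\}$ is an ellipsoid of volume
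$$\theta(L,a)\doteq\omega_d\,L\,(L^2-|a|^2)^{-(d+1)/2}.$$
Set $\theta(L,a)\doteq\infty$ if $|a|=L$.

Extend $V_j$ to an $L_j$-Lipschitz function on $\mathbb R^d$, and let $p_j$ be the density of the absolutely continuous part of $\nu_j$. By Rademacher's theorem, there is a Lebesgue null Borel set $\mathcal N_j$ that carries the singular part of $\nu_j$ and outside which $V_j$ is differentiable. Put $\lambda_j\doteq\infty$ on $\mathcal N_j\cup\{p_j=0\}$, and elsewhere
$$\lambda_j(x)\doteq p_j(x)\,\theta\big(L_j,\nabla V_j(x)\big).$$
With the convention $\infty\cdot0=0$, let
$$\psi(r,H)\doteq\int_0^1\big(r-Ht^{-1/d}\big)_+^d\,dt,\qquad\Phi(H,\lambda)\doteq\int_0^\infty e^{-\lambda\psi(r,H)}\,dr.$$
In particular, $\Phi(H,\infty)=H$. Finally, define
$$H_N\doteq0,\qquad h_j\doteq\mathbf 1_{\{w^0_j<V_j\}}\,\Phi(H_j,\lambda_j),\qquad H_{j-1}\doteq P^*_{j-1}h_j,\qquad C\doteq H_0(x_0).\tag{4}$$

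Informally, a cone built near $x$ at iteration $tn$ has its tip about $(tn)^{-\alpha}H_j(x)$ below $V_j$. The mean number of cones that bring the error at $x$ below $rn^{-\alpha}$ is then $\lambda_j(x)\psi(r,H_j(x))$.

**Proposition 1.** *Grant (B2). Let $\beta\doteq d/(d+1)$ and $\kappa_a\doteq\int_0^\infty t^ae^{-t}dt$. Then each $H_j$ is $\nu_j$-integrable, and*
$$C\le\kappa_{1/d}\Big(\sum_{j=1}^N\Big(\int\lambda_j^{-1/d}d\nu_j\Big)^\beta\Big)^{1/\beta}<\infty.$$
*If $w^0_j<V_j$ holds $\nu_j$-almost everywhere for $1\le j\le N$, then also*
$$C\ge\beta\Big(\kappa_{1/(d+1)}\sum_{j=1}^N\int\lambda_j^{-1/(d+1)}d\nu_j\Big)^{1/\beta}.$$

*Proof.* For $r>H$, the substitution $v=rt^{1/d}$ gives $\psi(r,H)=d\int_H^r(v-H)^dv^{-1}dv$. The function $a(r)\doteq r^\beta-H^\beta$ satisfies
$$\beta(r-H)r^{\beta-1}\le a(r)\le(r-H)r^{\beta-1}.$$
Since $(a^{d+1})'=d\,r^{\beta-1}a^d$, comparison of derivatives yields $\beta^d\psi\le a^{d+1}\le\psi$.

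For $\lambda<\infty$, let $\zeta$ be standard exponential and define $\Xi>H$ by $\lambda\psi(\Xi,H)=\zeta$. Then $\Phi(H,\lambda)=\mathbf E\,\Xi$, and
$$\beta^\beta(\zeta/\lambda)^{1/(d+1)}\le\Xi^\beta-H^\beta\le(\zeta/\lambda)^{1/(d+1)}.$$
Jensen's inequality, and Minkowski's inequality in $L^{1/\beta}$, give
$$\beta^\beta\kappa_{1/(d+1)}\lambda^{-1/(d+1)}\le\Phi(H,\lambda)^\beta-H^\beta\le\kappa_{1/d}^\beta\,\lambda^{-1/(d+1)}.\tag{5}$$
This also holds for $\lambda=\infty$. By Minkowski's inequality again,
$$\Big(\int H_{j-1}d\nu_{j-1}\Big)^\beta=\Big(\int h_jd\nu_j\Big)^\beta\le\Big(\int H_jd\nu_j\Big)^\beta+\Big(\kappa_{1/d}\int\lambda_j^{-1/d}d\nu_j\Big)^\beta.$$
The last integral is at most $L_j\omega_d^{-\alpha}\int p_j^{1-\alpha}dx$. It is finite by Hölder's inequality, since $s(d-1)>d$:
$$\int p_j^{1-\alpha}dx\le\Big(\int(1+|x|)^sp_j\,dx\Big)^{1-\alpha}\Big(\int(1+|x|)^{-s(d-1)}dx\Big)^\alpha.$$
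This proves integrability and the upper bound. For the lower bound, combine $H_{j-1}^\beta\ge P^*_{j-1}(h_j^\beta)$ with the left inequality in (5), integrate, and sum over $j$. □

We set $H_j\doteq0$ on the $\nu_j$-null set where it is infinite.

**Theorem 2.** *Grant the assumptions of Theorem 1 and (B1)–(B3), with $\mathcal X\subset\mathbb R^d$ and $d\ge2$. Then, with $C$ given by (4),*
$$n^{1/d}\big(V_0(x_0)-w^n_0(x_0)\big)\longrightarrow C\quad\text{almost surely and in }L^1.\tag{6}$$
*Moreover, almost surely,*
$$\frac1n\sum_{k=1}^n\big(J(u^k)-V_0(x_0)\big)=o(n^{-1/d}).\tag{7}$$

For a nonnegative sequence, write $\mathsf M[a_k]\doteq\limsup_n\frac1n\sum_{k=1}^na_k$. We use the following martingale law of large numbers (Hall and Heyde, 1980, Theorem 2.18).

**(LLN)** Let $(\mathcal G_k)$ be a filtration and $\eta_k$ be $\mathcal G_{k+1}$-measurable. If $\sum_{k\le n}\mathbf E|\eta_k|^q=O(n)$ for some $q>1$, then $\frac1n\sum_{k\le n}(\eta_k-\mathbf E[\eta_k|\mathcal G_k])\to0$ almost surely.

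The proof of Theorem 2 needs three lemmas. The first, proved in Appendix A, shows that rare large errors are negligible.

**Lemma 3.** *Under (B2) there is $q>1$ such that, for each $j<N$, the variables*
$$Z^k_j\doteq P^k_j\big[(k^\alpha e^k_{j+1})^q\big](X^k_j)$$
*satisfy $\sum_{k\le n}\mathbf EZ^k_j=O(n)$, and $\mathsf M[Z^k_j]<\infty$ almost surely.*

The second, proved in Appendix B, treats cones with essentially independent centers. It is valid for all $d\ge1$.

**Lemma 4.** *Let $Y^1,Y^2,\dots$ be independent with law $\nu$ on $\mathbb R^d$, whose absolutely continuous part is $\nu^a=p\,dx$. Let $G:\mathbb R^d\to[0,\infty)$ be Borel and $\varphi:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz. Let $B$ be a Borel set on which $\nabla\varphi$ exists and $|\nabla\varphi|<L$. Suppose that, almost surely, the random pairs $(y^k,b^k)\in\mathbb R^d\times[0,\infty)$, $k\ge0$, equal $(Y^k,k^{-\alpha}G(Y^k))$ outside a set of indices of density zero. Then for each $r>0$, almost surely,*
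$$\nu^a\Big\{x\in B:\min_{k<n}\big[b^k+\varphi(x)-\varphi(y^k)+L|x-y^k|\big]>rn^{-\alpha}\Big\}\to\int_Be^{-p\,\theta(L,\nabla\varphi)\,\psi(r,G)}d\nu^a.\tag{8}$$

The third shows that the simulated laws approach the optimal ones. Let $\nu^k_j$ be the conditional law of $X^k_j$ given $\mathcal F^k_0$, and put
$$\tau^k_j\doteq\|P^k_j(X^k_j)-P^*_j(X^k_j)\|,\qquad\delta^k_j\doteq\Delta_j\big(X^k_j,u^k_j(X^k_j)\big).$$
By (2) and Jensen's inequality,
$$\big(k^\alpha g^k_j(X^k_j)+k^\alpha\delta^k_j\big)^q\le Z^k_j.\tag{9}$$

**Lemma 5.** *Under (B1)–(B3), almost surely $\mathsf M[\|\nu^k_j-\nu_j\|]=0$ for $j\le N$ and $\mathsf M[\tau^k_j]=0$ for $j<N$. For each bounded Borel $\varphi\ge0$, almost surely*
$$\mathsf M[\varphi(X^k_j)]=\int\varphi\,d\nu_j.\tag{10}$$

*Proof.* The first assertion is trivial for $j=0$. Suppose it holds for $j$. Then (10) follows from (LLN).

Let $j<N$ and $\varepsilon>0$. Consider the set of $x$ for which some $\gamma$ satisfies both $\Delta_j(x,\gamma)<\eta$ and $\|P_j(x,\gamma)-P^*_j(x)\|\ge\varepsilon$. This set is analytic, hence $\nu_j$-measurable. As $\eta\downarrow0$ it decreases to a $\nu_j$-null set, by (B1), (B3), compactness of $\Gamma$ and lower semicontinuity of $\Delta_j(x,\cdot)$. For some $\eta>0$ it therefore lies in a Borel set $U$ with $\nu_j(U)\le\varepsilon$. Then
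$$\tau^k_j\le\varepsilon+\mathbf 1_U(X^k_j)+\delta^k_j/\eta.$$
By (9), $\delta^k_j\le k^{-\alpha}(1+Z^k_j)$, so Lemma 3 gives $\mathsf M[\delta^k_j]=0$. Hence $\mathsf M[\tau^k_j]\le2\varepsilon$, and so $\mathsf M[\tau_j^k]=0$. Finally,
$$\|\nu^k_{j+1}-\nu_{j+1}\|\le\|\nu^k_j-\nu_j\|+\mathbf E[\tau^k_j|\mathcal F^k_0],$$
and (LLN) completes the induction. □

*Proof of Theorem 2.*

**Step 1: comparison with the optimal transition.** For $R>0$ and $j<N$, let
$$T^n_{j,R}\doteq P^*_j\big(R\wedge n^\alpha e^n_{j+1}\big).$$
From (2) and the inequality $a\le R\wedge a+R^{1-q}a^q$ for $a\ge0$, we obtain
$$T^n_{j,R}\le n^\alpha g^n_j,\qquad k^\alpha\big(g^k_j(X^k_j)+\delta^k_j\big)\le T^k_{j,R}(X^k_j)+R\tau^k_j+R^{1-q}Z^k_j.\tag{11}$$
In particular, $k^\alpha\delta^k_j\le R\tau^k_j+R^{1-q}Z^k_j$. Apply Lemmas 3 and 5 and let $R\to\infty$. This gives $\mathsf M[k^\alpha\delta^k_j]=0$.

By (B2), each $V_j(X_j^k)$ is integrable, so telescoping yields
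$$J(u^k)-V_0(x_0)=\sum_{j<N}\mathbf E[\delta^k_j|\mathcal F^k_0].$$
By (9) and Lemma 3, (LLN) applies to $k^\alpha\delta^k_j$. Thus $\mathsf M[k^\alpha(J(u^k)-V_0(x_0))]=0$. Since $\alpha<1$, summation by parts proves (7).

For (6), define
$$h_{j,R}\doteq\mathbf 1_{\{e^0_j>0\}}\int_0^Re^{-\lambda_j\psi(r,H_j)}dr,$$
which increases to $h_j$ as $R\to\infty$. We prove two statements by backward induction.

$(\mathrm I_j)$ Almost surely,
$$\mathsf M\big[1\wedge|k^\alpha g^{k+1}_j(X^k_j)-H_j(X^k_j)|\big]=0\quad\text{and}\quad\int1\wedge(H_j-n^\alpha g^n_j)_+\,d\nu_j\to0.$$

$(\mathrm{II}_j)$ For each $R>0$ and each Borel set $B\subset\mathcal X$, almost surely,
$$\int_B(R\wedge n^\alpha e^n_j)\,d\nu_j\to\int_Bh_{j,R}\,d\nu_j.$$

Statement $(\mathrm I_N)$ holds because $g^n_N=H_N=0$.

**Step 2: $(\mathrm I_j)$ implies $(\mathrm{II}_j)$ for $j\ge1$.** We omit the index $j$.

We first couple the states $X^k$ to an independent sample, using auxiliary randomness independent of the noise. Let $\varrho^k$ and $\varrho$ be jointly measurable $\mathfrak m$-densities of $\nu^k$ and $\nu$. Put $Y^k=X^k$ with probability $1\wedge(\varrho/\varrho^k)(X^k)$. Otherwise draw $Y^k$ from the normalization of $(\varrho-\varrho^k)_+\mathfrak m$. Given everything before iteration $k$, the variable $Y^k$ has law $\nu$ and differs from $X^k$ with probability at most $\|\nu^k-\nu\|$. So the $Y^k$ are independent with law $\nu$.

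For $\varepsilon>0$, call $k\ge1$ *good* if
$$X^k=Y^k\quad\text{and}\quad|k^\alpha g^{k+1}(X^k)-H(X^k)|\le\varepsilon.$$
By Lemma 5, (LLN) and $(\mathrm I_j)$, the other indices almost surely have density zero.

Fix $r>0$ with $\nu(H=r)=0$, and let $A_n\doteq\{n^\alpha\hat e^n>r\}$. We claim that for every Borel $B\subset\mathcal X$, almost surely,
$$\nu(B\cap A_n)\to\int_Be^{-\lambda\psi(r,H)}d\nu.\tag{12}$$
On $\{\lambda=\infty\}$, the integrand equals $\mathbf 1_{\{H>r\}}$ almost everywhere.

*Lower bound.* On $B\cap\{\lambda=\infty\}$, the lower bound in (12) follows from $\hat e^n\ge g^n$ and the second part of $(\mathrm I_j)$. On $B\cap\{\lambda<\infty\}$, the measures $\nu$ and $\nu^a$ agree. For good $k$, replace $g^{k+1}(X^k)$ in (1) by the smaller number $k^{-\alpha}(H(Y^k)-\varepsilon)_+$. Apply Lemma 4 with $\varphi=V$ and $G=(H-\varepsilon)_+$, and let $\varepsilon\downarrow0$.

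*Upper bound for $\nu^a$.* For good $k$, use instead the larger number $k^{-\alpha}(H(Y^k)+\varepsilon)$. Also increase the slope in (1) to $L+\varepsilon$. Lemma 4 now applies on all of $B\setminus\mathcal N$ and gives
$$\limsup_n\nu^a(B\cap A_n)\le\int_Be^{-p\,\theta(L+\varepsilon,\nabla V)\,\psi(r,H+\varepsilon)}d\nu^a.$$
As $\varepsilon\downarrow0$, the right side tends to $\int_Be^{-\lambda\psi(r,H)}d\nu^a$.

*Upper bound for the singular part.* We must show $\nu(A_n\cap\mathcal N\cap\{H<r\})\to0$. By inner regularity, it suffices to show $\nu(A_n\cap K)\to0$ for compact $K\subset\mathcal X\cap\mathcal N\cap\{H\le r'\}$ with $r'<r$. Choose $\varepsilon\in(0,1)$ so that
$$(1-\varepsilon)^{-\alpha}(r'+\varepsilon)+2L\varepsilon\le r.$$
A grid of cubes of diameter $\varepsilon n^{-\alpha}$ cuts $K$ into $m_n$ nonempty pieces. The volume of the $\varepsilon n^{-\alpha}$-neighborhood of $K$ tends to zero, so $m_n=o(n)$. By (1), a piece containing $Y^k$ for a good $k\in[(1-\varepsilon)n,n)$ does not meet $A_n$. Let $U_n$ be the union of the remaining pieces.

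Let $\hat\nu_n$ be the empirical law of the $l_n\sim\varepsilon n$ variables $Y^k$ with $k\in[(1-\varepsilon)n,n)$. Only indices that are not good contribute to $\hat\nu_n(U_n)$, so $\hat\nu_n(U_n)\to0$. Hoeffding's inequality, applied to each of the $2^{m_n}$ unions of pieces, gives
$$\mathbf P\big(\nu(U_n)-\hat\nu_n(U_n)>\eta\big)\le2^{m_n}e^{-2\eta^2l_n}.$$
This is summable for every $\eta>0$. Hence $\nu(U_n)\to0$ almost surely, and (12) is proved.

Now apply (12) to $B\cap\{e^0>0\}$. Since $e^n=e^0\wedge\hat e^n$ and $\nu(0<e^0\le rn^{-\alpha})\to0$, almost surely
$$\nu\big(B\cap\{n^\alpha e^n>r\}\big)\to\int_B\mathbf 1_{\{e^0>0\}}e^{-\lambda\psi(r,H)}d\nu.$$
Only countably many $r$ were excluded. By Fubini's theorem, the convergence almost surely holds for Lebesgue almost every $r$. Integrating over $(0,R)$ gives $(\mathrm{II}_j)$.

**Step 3: $(\mathrm{II}_{j+1})$ implies $(\mathrm I_j)$.** The function $g^{k+1}_j$ depends on the trajectory that contains $X^k_j$. To deal with this dependence, we prove uniform convergence on large deterministic sets.

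By (B1), $\nu_{j+1}$ has an $\mathfrak m$-density. The zero set of this density is $\nu_{j+1}$-null, hence $P^*_j(x)$-null for $\nu_j$-almost every $x$. For such $x$ we have $P^*_j(x)=\phi_x\nu_{j+1}$, with $\phi_x(y)$ jointly measurable.

Fix $R,\varepsilon>0$, and put $H_{j,R}\doteq P^*_jh_{j+1,R}$. The space $L^1(\nu_{j+1})$ has a countable dense set of simple functions. So there are simple functions $\chi_1,\dots,\chi_l$ and a Borel set $U$ with $\nu_j(U)\ge1-\varepsilon$ such that $\min_i\|\phi_x-\chi_i\|_{L^1}\le\varepsilon/R$ on $U$. By linearity, $(\mathrm{II}_{j+1})$ holds with each $\chi_i$ in place of $\mathbf 1_B$. Hence
$$\limsup_n\ \sup_{x\in U}|T^n_{j,R}(x)-H_{j,R}(x)|\le\varepsilon\quad\text{almost surely}.$$
Outside $U$ the difference is at most $R$. Using (10) and letting $\varepsilon\downarrow0$, we find that almost surely
$$\int|T^n_{j,R}-H_{j,R}|\,d\nu_j\to0,\qquad\mathsf M\big[|T^{k+i}_{j,R}-H_{j,R}|(X^k_j)\big]=0\quad(i=0,1).\tag{13}$$
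As $R\to\infty$, $H_{j,R}\uparrow H_j$ almost everywhere. So the first parts of (11) and (13) give the second assertion of $(\mathrm I_j)$.

Furthermore, by (11) and $g^{k+1}_j\le g^k_j$,
$$\Big(\frac k{k+1}\Big)^\alpha T^{k+1}_{j,R}(X^k_j)\le k^\alpha g^{k+1}_j(X^k_j)\le T^k_{j,R}(X^k_j)+R\tau^k_j+R^{1-q}Z^k_j.$$
Together with (13) and Lemma 5, this gives
$$\mathsf M\big[1\wedge|k^\alpha g^{k+1}_j(X^k_j)-H_j(X^k_j)|\big]\le\int1\wedge|H_j-H_{j,R}|\,d\nu_j+R^{1-q}\,\mathsf M[Z^k_j].$$
By Lemma 3, the right side vanishes as $R\to\infty$. This proves $(\mathrm I_j)$.

**Step 4: conclusion.** Write $a_n\doteq e^n_0(x_0)=g^n_0(x_0)$ for $n\ge1$, and fix $\varepsilon\in(0,1)$. By $(\mathrm I_0)$, the indices $k$ with $|k^\alpha a_{k+1}-C|\le\varepsilon$ almost surely have density one. For large $n$, both $[(1-\varepsilon)n,n)$ and $[n,(1+\varepsilon)n]$ contain such an index. Since $a_n$ is non-increasing,
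$$(1+\varepsilon)^{-\alpha}(C-\varepsilon)\le n^\alpha a_n\le(1-\varepsilon)^{-\alpha}(C+\varepsilon).$$
This proves almost sure convergence in (6). By (9) and monotonicity, for a constant $c$,
$$(n^\alpha a_n)^q\le\frac cn\sum_{k=1}^nZ^k_0.\tag{14}$$
By Lemma 3, $n^\alpha a_n$ is thus bounded in $L^q$, so it also converges in $L^1$. □

## 6 Remarks on the constant and the hypotheses

**Iteration count and horizon.** Under the assumptions of Theorem 2, if $C>0$, the first $n$ with $V_0(x_0)-w^n_0(x_0)\le\varepsilon$ is almost surely asymptotic to $(C/\varepsilon)^d$ as $\varepsilon\downarrow0$. Consider a family of such problems with $w^0_j<V_j$, in which the integrals in Proposition 1 are bounded away from zero and infinity uniformly in $j$ and $N$. Then $C^d$ has exact order $N^{d+1}$. The order $N^{d+1}\varepsilon^{-d}$, known as an upper bound for deterministic trajectory selection, is therefore the actual asymptotic cost of random sampling throughout any such family.

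**Dimension and moments.** Neither $d\ge2$ nor the strict inequality in (B2) can be dropped. Take $N=1$, $\mathcal X=\mathcal Y=\mathbb R^d$, a single action, $\Psi=y$, $\mu=p\,dx$, $f=0$, $F=1$, $L_1=1$ and $w^0=0$. Lemma 4 with $G=0$ and Fatou's lemma give, almost surely,
$$\liminf_nn^{1/d}e^n_0(x_0)\ge\kappa_{1/d}\,\omega_d^{-1/d}\int_{\{p>0\}}p^{1-1/d}dx.$$
The integral is infinite for $d=1$ and Gaussian $p$. For $d\ge2$, it is infinite if $p$ is proportional to $|x|^{-d^2/(d-1)}(\log|x|)^{-d/(d-1)}$ on $\{|x|\ge2\}$. This density has a finite moment of order $d/(d-1)$.

**What is not proved.** Estimate (14) uses neither (B1) nor (B3), so the error remains almost surely $O(n^{-1/d})$ without them. We do not prove that the rescaled error converges in that case. Nor do we estimate the speed of convergence in (6).

# Appendix

## A A moment estimate along the simulated trajectories

We link each simulated state to a nearby earlier one, in such a way that no state is used more than $2^d$ times. The construction is a digital search tree (Coffman and Eve, 1970). For related bounds on sequential connections see Steele (1989), and for dyadic decompositions under moment conditions see Dereich et al. (2013).

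*Proof of Lemma 3.* Call $q$ *admissible* if $q>1$ and $s(1-q/d)>q$. By (B2), the admissible exponents form a nonempty open interval contained in $(1,d)$. Fix one, and choose $s'<s$ with $s'(1-q/d)>q$. Constants $c$ below are deterministic and independent of $n$.

Fix $j$. The *class* of an index $k$ is the least $m\ge0$ with $X^k_j\in R_m\doteq[-2^m,2^m)^d$. Process the indices in increasing order. To an index $k$ of class $m$, assign the largest dyadic subcube $Q_k$ of $R_m$ that contains $X^k_j$ and has not been assigned to an earlier index of that class.

If $Q_k=R_m$, then $e^k_j(X^k_j)\le V_j(X^k_j)\le c\operatorname{diam}Q_k$. Otherwise the parent cube of $Q_k$ was assigned to some $i(k)<k$ of the same class. Then (1) and monotonicity give
$$e^k_j(X^k_j)\le g^{i(k)}_j\big(X^{i(k)}_j\big)+4L_j\operatorname{diam}Q_k.$$
Each index occurs as $i(k)$ for at most $2^d$ values of $k$.

Let $n_m$ count the indices $k\le n$ of class $m$. Generation $\ell$ of the dyadic subcubes of $R_m$ has $2^{d\ell}$ members, each of diameter $c2^{m-\ell}$. Bound the number of assigned cubes by $2^{d\ell}$ in each generation with $2^{d\ell}\le n_m$, and by $n_m$ in all other generations together. Since $q<d$, class $m$ contributes at most $c2^{mq}n_m^{1-q/d}$ to $\sum_{k\le n}(\operatorname{diam}Q_k)^q$.

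Moreover, $n_m\le c2^{-ms'}M_j(n)$, where $M_j(n)\doteq\sum_{k=0}^n(1+|X^k_j|)^{s'}$. The sum over $m$ converges by the choice of $s'$. Therefore
$$a_j(n)\le c\,b_j(n)+c\,M_j(n)^{1-q/d},\tag{15}$$
where
$$a_j(n)\doteq\sum_{k=0}^ne^k_j(X^k_j)^q,\qquad b_j(n)\doteq\sum_{k=0}^ng^k_j(X^k_j)^q.$$
By (B2), $\mathbf EM_j(n)=O(n)$. By (B2) and (LLN) with exponent $s/s'$ and filtration $(\mathcal F^k_0)$, also $M_j(n)=O(n)$ almost surely.

We have $b_N=0$. By (2) and Jensen's inequality, $\mathbf Eb_j(n)\le\mathbf Ea_{j+1}(n)$. Backward induction in (15) now gives $\mathbf Ea_j(n)=O(n^{1-q/d})$, for every admissible $q$.

For $j<N$, put $\eta_k\doteq(k^\alpha e^k_{j+1}(X^k_{j+1}))^q$. Then $Z^k_j=\mathbf E[\eta_k|\mathcal F^k_j]$ and $\sum_{k\le n}\eta_k\le n^{q/d}a_{j+1}(n)$. This proves $\sum_{k\le n}\mathbf EZ^k_j=O(n)$. The same estimate for a larger admissible exponent shows that (LLN) applies to $(\eta_k)$ with filtration $(\mathcal F^k_j)_k$.

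Finally, suppose that $a_{j+1}(n)=O(n^{1-q/d})$ almost surely. By (15), this holds for $j+1=N$. Then $\mathsf M[\eta_k]<\infty$, and (LLN) gives $\mathsf M[Z^k_j]<\infty$. Since $g^k_j(X^k_j)^q\le k^{-q/d}Z^k_j$ for $k\ge1$, summation by parts yields $b_j(n)=O(n^{1-q/d})$. By (15), $a_j(n)=O(n^{1-q/d})$ almost surely, which completes the induction. □

## B The coverage lemma

*Proof of Lemma 4.* Put $D(x,y)\doteq\varphi(x)-\varphi(y)+L|x-y|\ge0$. If $z$ lies on the segment from $x$ to $y$, then $D(x,y)=D(x,z)+D(z,y)\ge D(x,z)$. For $x\in B$, differentiability and $|\nabla\varphi(x)|<L$ bound $D(x,y)/|x-y|$ away from zero for $y$ near $x$. Hence every $x\in B$ lies in one of the increasing closed sets
$$E_l\doteq\{x:D(x,y)\ge l^{-1}(|x-y|\wedge1)\text{ for all }y\},\qquad l\in\mathbb N.$$
Since $\nu^a$ is finite, we may assume that $B\subset E_l\cap\{p\le l\}$ for some $l$.

Take $n$ so large that $lrn^{-\alpha}<1$. If $x\in B$ and $D(x,y)\le rn^{-\alpha}$, then $|x-y|\le lrn^{-\alpha}$. So changing or removing one pair $(y^k,b^k)$ changes the left side of (8) by at most $c/n$, where $c\doteq2l\omega_d(lr)^d$. We may therefore discard $k=0$ and assume that there are no exceptional indices.

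The left side of (8) is now a function of $Y^1,\dots,Y^{n-1}$ with differences bounded by $c/n$. By the inequality of McDiarmid (1989), it deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-2\varepsilon^2n/c^2}$. By the Borel–Cantelli lemma, it remains to find the limit of the mean, which equals
$$\int_B\prod_{k=1}^{n-1}\big(1-\pi_{k,n}(x)\big)\,\nu^a(dx),\qquad\pi_{k,n}(x)\doteq\nu\big\{y:(n/k)^\alpha G(y)+n^\alpha D(x,y)\le r\big\}.$$

Lebesgue almost every $x$ has the following three properties (Evans and Gariepy, 1992, Sects. 1.6–1.7):

- $x$ is a Lebesgue point of $p$;
- $G$ is approximately continuous at $x$;
- the singular part of $\nu$ gives mass $o(\eta^d)$ to the ball of radius $\eta$ around $x$.

Fix such an $x\in B$. The set defining $\pi_{k,n}(x)$ lies within distance $lrn^{-\alpha}$ of $x$, so $\max_k\pi_{k,n}(x)=O(1/n)$.

Substitute $y=x+n^{-\alpha}z$ with $|z|\le lr$. On this ball, $p(y)\to p(x)$ in $L^1(dz)$, $G(y)\to G(x)$ in measure, and $n^\alpha D(x,y)\to L|z|-\nabla\varphi(x)\cdot z$ uniformly. The last limit is at least $|z|/l$, and its level sets are Lebesgue null. Hence, for each $t\in(0,1)$,
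$$n\,\pi_{\lceil nt\rceil,n}(x)\to p(x)\,\theta\big(L,\nabla\varphi(x)\big)\,\big(r-t^{-\alpha}G(x)\big)_+^d.$$
Bounded convergence in $t$ gives $\sum_{k=1}^{n-1}\pi_{k,n}(x)\to p(x)\theta(L,\nabla\varphi(x))\psi(r,G(x))$. Since $\max_k\pi_{k,n}(x)\to0$, the product converges to the integrand on the right of (8). Bounded convergence in $x$ finishes the proof. □

## C The assumptions for diffusion models

Let $\mathcal X=\mathbb R^d$, let $\Gamma\subset\mathbb R^l$ be compact, let $\mu$ be standard Gaussian, and for a step size $h>0$ let
$$\Psi(j,x,\gamma,y)=x+h\,b_j(x,\gamma)+\sqrt h\,\sigma_j(x,\gamma)y.$$
Suppose that $b_j$, $\sigma_j$ and $f_j\ge0$ are continuous, and Lipschitz in $x$ uniformly in $\gamma$. Suppose also that $F\ge0$ is Lipschitz and that $\sigma_j\sigma_j^\top$ is everywhere invertible.

The assumptions of Section 2 hold by Fischer (2011, Sect. 2 and Appendix B). Assumption (B1) holds with Lebesgue measure, by Scheffé's lemma. Assumption (B2) holds for every $s$, by linear growth of the coefficients.

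To obtain (B3), add $a_j\cdot\gamma+|a_j|\max_{\gamma'\in\Gamma}|\gamma'|$ to $f_j$, where $a_j\in\mathbb R^l$. This preserves the other assumptions. We claim that (B3) then holds for Lebesgue almost every $(a_0,\dots,a_{N-1})$.

Fix $x$ and $a_{j+1},\dots,a_{N-1}$, which determine $V_{j+1}$. The function
$$a_j\mapsto\min_\gamma\{f_j(x,\gamma)+P_jV_{j+1}(x,\gamma)+a_j\cdot\gamma\}$$
is concave, hence differentiable almost everywhere. Every minimizer $\gamma$ is a supergradient, so the minimizer is unique at points of differentiability. By continuity of the data, the set of $(x,a_0,\dots,a_{N-1})$ with several minimizers is a countable union of closed sets. Fubini's theorem now gives, for almost every $(a_0,\dots,a_{N-1})$, uniqueness at $x_0$ for $j=0$ and at Lebesgue almost every $x$ for $j\ge1$. Since $\nu_j$ is absolutely continuous for $j\ge1$, (B3) follows.
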